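# The Variance of Bootstrapped CDF Estimates of Lead-Time Demand: An Exact Maximum at High Service Levels and a Minimum up to a Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrapping estimates the cumulative distribution function (CDF) of demand over $m$ periods by recombining $n$ past single-period demands. Its variance is known in closed form but depends on the unknown demand distribution. We ask how large and how small this variance can be, for independent and identically distributed demand, once the true service level $F$ is given.

For $F\ge5/6$ and all $n\ge m\ge2$, we find the maximum for resampling without replacement exactly. It is attained by intermittent demand in which a single spike exhausts the stock. The same demand is least favourable for every scheme that averages over sets of $m$ distinct periods, including overlapping blocks. The underlying inequality says that two lead-time demands sharing $k$ periods are both covered with probability at most $F^{2-k/m}$ when $F\ge 5/6$. At every service level, this probability is at least $(2/e)F^{2-k/m}$, and the constant $2/e$ is best possible. We also determine the minimum variance of all these schemes, at every service level, up to an absolute constant factor.

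**Keywords:** *Bootstrapping, lead-time demand, U-statistics, least favourable distribution, hypergraphs*

## 1 Introduction

This paper studies the range of accuracy that resampling can deliver at a given service level. We describe the question, review earlier work, and list our results.

### 1.1 Background

Fricker and Goodhart (2000) and Willemain et al. (2004) construct lead-time demands by resampling individual periods. Boylan and Babai (2022) derived the bias and variance of the resulting CDF estimates, and maximized the bias over all demand distributions for a lead time of two periods. They evaluated the variance for particular distributions but did not seek its extremes. These extremes matter because resampling is used when the distribution is unknown.

Their variance formula is built from the probability $\Theta_{k,m}(y)$ that two sums of $m$ demands, with $k$ terms in common, are both at most $y$. They observe that this probability equals $F^2$ at $k=0$ and $F$ at $k=m$. We show that the geometric interpolation $F^{2-k/m}$ between these values governs both extremes of the variance.

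### 1.2 Literature Review

Resampling without replacement produces a U-statistic. Hoeffding (1948) bounds its variance by $(m/n)F(1-F)$, and Halmos (1946) shows that it has the least variance among distribution-free unbiased estimators. The variance of overlapping blocks was studied by Boylan and Babai (2016).

Maximizing $\Theta_{k,m}$ is a continuous form of an extremal problem for $m$-uniform hypergraphs: given the number of edges, maximize the sum of squared degrees of the $k$-sets of vertices. Ahlswede and Katona (1978) solved the case of graphs. For $k=m-1$, Harper (1991) solved a continuous version and Zeng (2026) gives uniform asymptotics. For $k=1$, Lebedev (2026) shows in every fixed rank that the maximizers are close to a clique or its complement. Li and Prokhorov (2024) give two-point bounds for the related problem of expected shortfall. Das et al. (2016) treat general overlaps in families of vanishing density.

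Grouping periods extends the results for $k=1$ and $k=m-1$ to the cases in which $k$ or $m-k$ divides $m$. The variance, however, involves every overlap. We know of no earlier result at positive density for the remaining overlaps, the first of which is $(m,k)=(5,2)$. Our proof uses none of the extremal results above. It draws on the principle that a nearly additive indicator has a simple structure (Friedgut et al. (2002), Filmus (2016)).

On the lower side, Keller and Klein (2019) showed that a halfspace of probability $\alpha\le1/2$ in independent random signs has first-order variance of order $\alpha^2\ln(1/\alpha)$. We need such a bound for summands with an arbitrary distribution. Our tools are the entropy inequality of Han (1978) and the small-deviation inequality of Feige (2006).

### 1.3 Findings

For discrete independent and identically distributed (i.i.d.) demand, we obtain the following results.

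1. If $F\ge5/6$, then $\Theta_{k,m}\le F^{2-k/m}$ for all $k$ and $m$, and the cases of equality are identified. The inequality holds for every symmetric kernel with values in $[0,1]$.
2. For $F\ge5/6$, this gives the exact maximum variance of resampling without replacement and of overlapping blocks, for every length of history.
3. At every service level, $\Theta_{k,m}\ge(2/e)F^{2-k/m}$, with the best possible constant.
4. At every service level, an explicit two-point demand minimizes the variance up to an absolute constant factor, uniformly in $n$ and $m$.

The range in the first two findings includes the usual targets of 90%, 95% and 99%. We do not determine the exact maximum for $1/6<F<5/6$.

## 2 The Largest Variance of Resampled CDF Estimates

### 2.1 Assumptions and Notations

Demands $d_1,\dots,d_n$ are i.i.d. non-negative integers, and $n\ge m\ge2$. For a fixed integer $y\ge0$, we write:

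| Symbol | Meaning |
|---|---|
| $F$ | $\mathbb P(d_1+\dots+d_m\le y)$, assumed to lie strictly between 0 and 1 |
| $\alpha,\ L$ | $\min(F,1-F)$ and $\ln(1/\alpha)$ |
| $\Theta_{k,m}$ | the probability that two sums of $m$ demands, sharing $k$ terms, are both at most $y$ |
| $C_k$ | the covariance $\Theta_{k,m}-F^2$ |

Replacing the event "at most $y$" by its complement leaves $C_k$ unchanged.

A *scheme* assigns weights $w_I\ge0$, summing to one, to the sets $I$ of $m$ distinct periods. The weights may be random, but they are independent of demand. The estimate
$$\widehat F=\sum_I w_I\,\mathbb 1\Big\{\sum_{i\in I}d_i\le y\Big\}$$
is unbiased, and
$$\operatorname{Var}(\widehat F)=\sum_{k=0}^m\pi_kC_k,\qquad \pi_k=\mathbb E\sum_{|I\cap J|=k}w_Iw_J. \tag{1}$$

Equal weights give resampling with no replacement, $\widehat F^{\rm NR}$, for which $\pi_k=\binom mk\binom{n-m}{m-k}/\binom nm$. Equation (1) is then Proposition 3 of Boylan and Babai (2022). Overlapping blocks, and resampling without replacement with finitely many replications, are also schemes. For any scheme, define
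$$V(x)=x^2\sum_{k=0}^m\pi_k\big(x^{-k/m}-1\big). \tag{2}$$

Two demand patterns with service level $F$ serve as benchmarks.

- *Spike demand* is zero with probability $F^{1/m}$ and is $y+1$ otherwise. One spike causes a stock-out, and the variance is $V(F)$.
- *Dip demand* is one with probability $(1-F)^{1/m}$ and is zero otherwise, with $y=m-1$. One dip prevents a stock-out, and the variance is $V(1-F)$.

### 2.2 An Upper Bound for Every Overlap

**Proposition 1.** *Let $X_1,\dots,X_m$ be i.i.d. on any probability space. Let $\varphi(X_1,\dots,X_m)$ be symmetric, with values in $[0,1]$ and mean $b\ge5/6$. Then, for $0\le k\le m$,*
$$\mathbb E\Big[\big(\mathbb E[\varphi\mid X_1,\dots,X_k]\big)^2\Big]\le b^{2-k/m}. \tag{3}$$
*For $0<k<m$, equality holds if and only if $\varphi=\prod_i\mathbb 1\{X_i\in K\}$ almost surely, for some set $K$.*

The proof is in Appendix A. When $\varphi$ indicates that total demand is at most $y$, the left side of (3) is $\Theta_{k,m}$.

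Some condition on $b$ is necessary. For $m=2$ and $k=1$, dip demand exceeds the bound by
$$\big(\sqrt{1-b}-\sqrt b\big)\big(1-\sqrt b\big)\big(1-\sqrt{1-b}\big),$$
which is positive for $0<b<1/2$.

Proposition 1 also applies to hypergraphs. If an $m$-uniform hypergraph on $v$ vertices has $E$ edges, with $m!E\ge\frac56v^m$, then
$$\sum_{|T|=k}\deg(T)^2\le\frac{(m!E)^{2-k/m}}{k!\,((m-k)!)^2}.$$
Cliques attain this bound asymptotically.

### 2.3 Resampling without Replacement: The Exact Maximum

**Corollary 1.** *If $F\ge5/6$, every scheme satisfies*
$$\operatorname{Var}(\widehat F)\le V(F),$$
*with equality for spike demand. Suppose also that $\pi_k>0$ for some $0<k<m$. Then equality holds exactly when there is a cut-off such that, almost surely, a stock-out occurs if and only if some single demand exceeds the cut-off.*

This follows by substituting (3) in (1). The set $K$ can be taken to be a lower interval, because the conditional probability of meeting demand is non-increasing in $d_1$. For $F\le1/6$, the complementary event gives the maximum $V(1-F)$, attained by dip demand.

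By the theorem of Halmos, no distribution-free unbiased estimator has a smaller variance than $\widehat F^{\rm NR}$. With hypergeometric weights, $V(F)$ is therefore the minimax variance among all such estimators at each level $F\ge5/6$.

### 2.4 Resampling with Replacement

A sample with replacement can be generated by drawing $m$ distinct periods and then applying an independent random pattern of repetitions. Averaging over the pattern and symmetrizing shows that the estimate with replacement, $\widehat F^{\rm R}$, is a U-statistic with a kernel in $[0,1]$. Proposition 1 gives, with hypergeometric weights,
$$\operatorname{Var}(\widehat F^{\rm R})\le V(\mathbb E\widehat F^{\rm R})\qquad\text{whenever }\mathbb E\widehat F^{\rm R}\ge5/6.$$
For fixed $m$, spike demand attains this bound to first order as $n\to\infty$.

## 3 The Smallest Variance of Resampled CDF Estimates

The lower bounds use the fact that lead-time demand is a sum. They fail for general symmetric kernels.

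### 3.1 A Lower Bound for Every Overlap

Put $\gamma(x)=1+x^2$ for $0\le x\le1$, and $\gamma(x)=2e^{x-1}$ for $x\ge1$.

**Proposition 2.** *Let $a$ be either $F$ or $1-F$. For $0\le k\le m$,*
$$a^2+C_k\ \ge\ a^2\,\gamma\Big(\frac km\ln\frac1a\Big)\ \ge\ \frac2e\,a^{2-k/m}. \tag{4}$$
*The constant $2/e$ cannot be replaced by a larger absolute constant.*

The proof is in Appendix B.

### 3.2 Small Overlaps

For small $k/m$, the bound on $C_k$ in (4) is quadratic in $k/m$. The next result supplies the linear term.

**Proposition 3.** *For every $m\ge2$ and every demand distribution,*
$$mC_1\ \ge\ \max\Big\{\frac{\alpha^3}{500},\ \alpha^2(L-3\ln L-8)\Big\}. \tag{5}$$

The proof is in Appendix C. The second bound has the best leading constant as $\alpha\to0$, since dip demand with $1-F=\alpha$ has $mC_1\to\alpha^2L$ as $m\to\infty$.

### 3.3 The Minimum up to a Constant

**Corollary 2.** *Every scheme satisfies $\operatorname{Var}(\widehat F)\ge c(\alpha)V(\alpha)$, where*
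$$c(\alpha)=\frac1{e-1}\max\Big\{\frac{\alpha}{500L},\ 1-\frac{3\ln L+8}{L}\Big\}.$$
*The function $c$ has a positive infimum on $(0,1/2]$ and tends to $1/(e-1)$ as $\alpha\to0$. The value $V(\alpha)$ is attained by dip demand if $F\ge1/2$, and by spike demand if $F\le1/2$.*

To see this, put $x=kL/m$.

- If $x\ge1$, then (4) gives $C_k\ge\alpha^2(2e^{x-1}-1)\ge\alpha^2(e^x-1)/(e-1)$.
- If $x\le1$, use (5), the inequality $C_k\ge kC_1$ from Hoeffding's decomposition, and $x\ge(e^x-1)/(e-1)$.

In both cases $C_k\ge c(\alpha)\alpha^2(e^x-1)$, and (1) completes the argument. The constant $c(\alpha)$ is poor at moderate $\alpha$, where (4) is the more useful numerical bound.

## 4 Inventory Implications of the Bounds

Table 1 shows the possible accuracy of $\widehat F^{\rm NR}$ at a true service level of 95%, for the history lengths and lead times in the empirical study of Boylan and Babai (2022). The lower bound comes from (1) and (4) with $a=0.05$.

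**Table 1: Standard deviation of $\widehat F^{\rm NR}$ in percentage points, for $F=0.95$**

| $n$ | $m$ | Lower bound | Dip demand | Exact maximum |
|---|---|---|---|---|
| 13 | 2 | 4.5 | 5.5 | 8.5 |
| 13 | 4 | 5.6 | 7.1 | 12.0 |
| 13 | 6 | 7.5 | 9.3 | 14.7 |
| 24 | 2 | 3.2 | 3.9 | 6.3 |
| 24 | 4 | 3.6 | 4.8 | 8.8 |
| 24 | 6 | 4.5 | 5.9 | 10.8 |

With 13 observations and a lead time of four or six periods, the standard deviation exceeds the 5% stock-out probability being estimated. This holds for every i.i.d. demand distribution and every distribution-free unbiased estimator.

The bounds also measure the benefit of resampling over non-overlapping blocks. As $n\to\infty$, the variance of blocks divided by that of $\widehat F^{\rm NR}$ tends to $\alpha(1-\alpha)/(mC_1)$. For $\alpha\le1/6$, the least value of this ratio is exactly
$$\frac{\alpha}{m(1-\alpha)\big((1-\alpha)^{-1/m}-1\big)}=1+\frac{m-1}{2m}\,\alpha+O(\alpha^2).$$
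Its supremum over all lead times and demand distributions is finite for each $\alpha$. That supremum is asymptotic to $1/(\alpha\ln(1/\alpha))$ as $\alpha\to0$.

## 5 Conclusions

At service levels of at least $5/6$, one intermittent demand pattern maximizes the covariance at every overlap simultaneously. It therefore maximizes the variance of every scheme based on distinct periods. The opposite pattern, steady demand with occasional dips, minimizes the variance at these levels up to a constant factor.

Two questions remain open. We conjecture that $5/6$ can be replaced by $1/2$ in Proposition 1, which would give the maximum at every service level. We also have not found the exact minimum.

## Appendix A: Proof of Proposition 1 - The upper bound for every overlap

The cases $k=0$ and $k=m$ are immediate, as is equality for product indicators. Fix $0<k<m$ and put
$$\rho=\frac km,\qquad\kappa=\frac{k(m-k)}{m(m-1)}.$$

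For a bounded symmetric $\psi$, let $\Theta(\psi)$ be the left side of (3) and let $W(\psi)=m\operatorname{Var}\mathbb E[\psi\mid X_1]$. In Hoeffding's decomposition, the total variance of order $j$ enters $\Theta(\psi)$ with weight $\binom kj/\binom mj$. This weight is $\rho$ for $j=1$, and at most $\rho-\kappa\ge 0$ for $j\ge2$. Hence, for any $s\ge\operatorname{Var}\psi$,
$$\Theta(\psi)\le(\mathbb E\psi)^2+\rho s-\kappa\big(s-W(\psi)\big). \tag{6}$$

**Step 1: Normalization.** Adjoin a new point of probability $1-r$, and set $\varphi=0$ whenever some argument is that point. This multiplies both sides of (3) by $r^{2m-k}$, so we may take $b=5/6$. By attaching an unused uniform variable, we may also assume that the law $\mu$ of $X_1$ has no atoms.

Put
$$\ell=\ln(6/5),\qquad q=b^{1/m},\qquad p=1-q,\qquad\lambda=(m-1)p.$$
Then $mp\le\ell<0.18233$ and $q^2\ge b$.

Assume that $\Theta(\varphi)\ge b^{2-\rho}$. It suffices to show that $\varphi$ is a product indicator. By (6),
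$$\kappa\big(b(1-b)-W(\varphi)\big)\le b\big(\rho+(1-\rho)b-b^{1-\rho}\big)\le b\,\rho(1-\rho)\ell^2/2.$$
The last step compares $x\mapsto b^x$ with its chord on $[0,1]$. Since $\rho(1-\rho)/\kappa=1-1/m\le q$, we obtain
$$b(1-b)-W(\varphi)\le q\,b\ell^2/2. \tag{7}$$

**Step 2: Comparison with a product indicator.** Let $h(x)=\mathbb E[\varphi\mid X_1=x]$. Choose a set $B$ with $\mu(B)=p$, and a number $t$, such that $h\le t$ on $B$ and $h\ge t$ off $B$. Then $t\le\mathbb E[h\mid B^c]\le b/q$.

Let $N$ count the indices with $X_i\in B$. Define
$$\varphi^*=\mathbb 1\{N=0\},\qquad\Delta=\varphi-\varphi^*,$$
$$\delta_1=\mathbb E[\varphi;N=1],\qquad\delta_2=\mathbb E[\varphi;N\ge2],\qquad\delta=\delta_1+\delta_2.$$
Since $\mathbb E\varphi^*=b$, we have $\mathbb E\Delta=0$, $\mathbb E[1-\varphi;N=0]=\delta$ and $\mathbb E\Delta^2\le2\delta$.

If $\delta=0$, then $\varphi=\varphi^*$. In that case $B^c=\{h>0\}$ almost surely, so the conclusion carries back to the original space. We now assume $\delta>0$ and derive a contradiction.

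Expanding the square and using symmetry gives
$$\Theta(\varphi)=b^{2-\rho}+2q^{m-k}\,\mathbb E[\Delta\,r_N]+\Theta(\Delta),\qquad r_j=\binom{m-j}k\Big/\binom mk.$$
Here $r_0=1$, $r_1=1-\rho$, and $r_j\le1-\rho-\kappa$ for $j\ge2$. Thus $\mathbb E[\Delta r_N]\le-\rho\delta-\kappa\delta_2$. Applying (6) to $\Delta$ with $s=2\delta$ yields
$$0\le2\rho(1-q^{m-k})\delta-2\kappa q^{m-k}\delta_2-\kappa\big(2\delta-W(\Delta)\big).$$
Now $\rho(1-q^{m-k})\le\rho(m-k)p=\kappa\lambda$ and $q^{m-k}\ge b$. Therefore
$$W(\Delta)\ge2(1-\lambda)\delta+2b\delta_2. \tag{8}$$
The overlap $k$ plays no further part.

**Step 3: The contribution of $B$.** The function $\mathbb E[\Delta\mid X_1]$ has mean zero. It equals $h$ on $B$ and $h-q^{m-1}$ off $B$. Put
$$g=h\mathbb 1_B,\qquad z=\big(h-\mathbb E[h\mid B^c]\big)\mathbb 1_{B^c},\qquad Q=m\,\mathbb Eg^2,\qquad v=m\,\mathbb Ez^2.$$
Using $(\mathbb Eg)^2\le p\,\mathbb Eg^2$, we get
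$$W(\Delta)=v+P,\qquad P=m\big(\mathbb Eg^2+(\mathbb Eg)^2/q\big)\le Q/q. \tag{9}$$

Let $G=\sum_ig(X_i)$. Then $\mathbb E[\varphi G]=Q$, and $G\le t$ when $N=1$. Also $\mathbb EG^2\le(1+\lambda)Q$ and $\mathbb E[G^2;N=1]=q^{m-1}Q\ge(1-\lambda)Q$. It follows that $\mathbb E[G^2;N\ge2]\le2\ell Q$. By the Cauchy–Schwarz inequality,
$$Q\le t\delta_1+\sqrt{2\ell Q\delta_2}\le t\delta_1+Q/20+10\ell\delta_2,$$
so that
$$Q\le\tfrac{20}{19}\,t\delta_1+1.92\,\delta_2. \tag{10}$$

Let $\xi$ record which of the $X_i$ lie in $B$, together with their values. Put $X_i'=X_i$ if $X_i\notin B$. Otherwise let $X_i'$ be a fresh draw from $\mu(\cdot\mid B^c)$. The $X_i'$ are i.i.d. with this conditional law and are independent of $\xi$. Each $z(X_i')$ has mean zero and variance $v/(mq)$.

**Step 4: The case $t\le0.6$.** Let $Z'=\sum_iz(X_i')$. Then $\mathbb E[\Delta Z']=v$ and $\mathbb E(Z')^2=v/q$. Write $\mathbb E[\Delta\mid X']=\psi_1-\psi_0$, where
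$$\psi_1=\mathbb E[\varphi\mathbb 1_{N\ge1}\mid X']\in[0,1-b],\qquad\psi_0=\mathbb E[(1-\varphi)\mathbb 1_{N=0}\mid X']\in[0,b].$$
Both have mean $\delta$, so
$$\mathbb E(\psi_1-\psi_0)^2\le\mathbb E\psi_1^2+\mathbb E\psi_0^2\le\delta.$$
The Cauchy–Schwarz inequality gives $v\le\delta/q$. By (9) and (10),
$$qW(\Delta)\le\delta+Q\le1.632\,\delta_1+2.92\,\delta_2.$$
On the other hand, $q(1-\lambda)\ge1-mp\ge1-\ell$ and $2bq>1.5$. Thus (8) gives
$$qW(\Delta)\ge1.635\,\delta_1+3.135\,\delta_2,$$
which is a contradiction.

**Step 5: The case $t>0.6$.** Any two values of $z$ on $B^c$ now differ by at most $0.4$. Since $\sin^2(\pi x)\ge5.65x^2$ for $|x|\le0.4$,
$$\big|\mathbb Ee^{2\pi iz(X_1')}\big|^2=1-2\,\mathbb E\sin^2\!\big(\pi(z(X_1')-z(X_2'))\big)\le1-\frac{22.6\,v}{mq}.$$

Put $\tau=11.3\,v/q$ and $Z=\sum_iz(X_i)$. Given $\xi$, the variable $Z$ is a sum of $m-N$ independent copies of $z(X_1')$. Hence
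$$\big|\mathbb E[e^{2\pi iZ}\mid\xi]\big|\le e^{-\tau(m-N)/m}.$$
Let $J$ be any integer-valued variable and $c(\xi)$ any function of $\xi$. Using $x^2\ge(1-\cos2\pi x)/(2\pi^2)$, and then concavity, we obtain
$$\mathbb E\big(J-Z-c(\xi)\big)^2\ge\frac{\mathbb E\big[1-e^{-\tau(m-N)/m}\big]}{2\pi^2}\ge\frac{q(1-e^{-\tau})}{2\pi^2}. \tag{11}$$

Let $I$ be a Bernoulli variable with conditional mean $\varphi$, generated by independent randomization. The residual variance of $I$, after projection on additive functions of the $X_i$, is $b(1-b)-W(\varphi)$. The residual variance of $I-\varphi^*$ is $2\delta-W(\Delta)$. Both projections have the form $Z+c(\xi)$, so (11) bounds both residual variances from below.

The first application, with (7), gives $1-e^{-\tau}\le\pi^2b\ell^2<0.2734$. Therefore $\tau<0.32$, and concavity gives $1-e^{-\tau}\ge0.85\,\tau$. The second application now gives
$$2\delta-v-P\ge\frac{0.85\times11.3}{2\pi^2}\,v\ge0.485\,v.$$
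Consequently $W(\Delta)=v+P\le(2\delta+0.485P)/1.485$.

Insert (9) and (10), using $t\le b/q$ and $q^{-2}\le1+2.4p$. The result is
$$W(\Delta)\le(1.634+p)\,\delta_1+2.1\,\delta_2.$$
But $\lambda\le\ell-p$, so (8) gives
$$W(\Delta)\ge(1.635+2p)\,\delta_1+3.3\,\delta_2.$$
This contradiction completes the proof. $\square$

## Appendix B: Proof of Proposition 2 - The lower bound for every overlap

Taking $X_i=d_i$ or $X_i=-d_i$, write the event of probability $a$ as $A=\{X_1+\dots+X_m\le t\}$. Put
$$x=\frac km\ln\frac1a,\qquad H=\mathbb P(A\mid X_1,\dots,X_k),$$
so that $\mathbb EH^2=a^2+C_k$. Elementary calculus gives $2e^{x-1}\le\gamma(x)\le e^x$. This proves the second inequality in (4) and settles $k=0$ and $k=m$. Assume now that $0<k<m$.

Let $R$ be the randomized probability integral transform of $X_{k+1}+\dots+X_m$. It is uniform on $(0,1)$ and independent of $H$, and $A=\{R\le H\}$ almost surely. Given $A$, the variable $R/a$ therefore has density
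$$g(s)=\mathbb P(H\ge as)\le1,\qquad s>0,$$
with mean $M=\mathbb EH^2/(2a^2)$.

Let $D_j$ be the relative entropy of the law of $j$ of the variables given $A$, with respect to their unconditional law. Then $D_0=0$ and $D_m=\ln(1/a)$. The increments $D_{j+1}-D_j$ are non-decreasing, by the chain rule, convexity and exchangeability; this is Han's argument. Hence $D_{m-k}\le(1-k/m)\ln(1/a)$. The data processing inequality, applied to $R$, gives
$$\int g\ln g+\ln(1/a)\le D_{m-k},\qquad\text{so that}\qquad-\int g\ln g\ge x.$$

A density on $(0,\infty)$ with mean $M$ has entropy at most $1+\ln M$. Thus $2M\ge2e^{x-1}$, which settles $x\ge1$.

For $0<x<1$, put $u(s)=(s-1+x)/x$, with positive and negative parts $u_+$ and $u_-$. Young's inequality and $g\le1$ give
$$-g\ln g\le gu_++e^{-u_+}-g\le gu+u_-+e^{-u_+}-g.$$
The last two terms each have integral one in absolute value and cancel. Therefore
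$$x\le\frac{M-1+x}{x}+\frac{(1-x)^2}{2x},$$
which is equivalent to $2M\ge1+x^2$. This proves (4).

For sharpness, take $X_i$ uniform on $[0,1]$, $t=1$ and $k=m-1$. Then $a=1/m!$ and $\mathbb EH^2=2\mathbb E[X_m;A]=2a/(m+1)$. Hence
$$\frac{\mathbb EH^2}{a^{2-k/m}}=\frac{2(m!)^{1/m}}{m+1}\longrightarrow\frac2e\qquad(m\to\infty).$$
Discrete uniform demand on a fine lattice approximates this example. $\square$

## Appendix C: Proof of Proposition 3 - Small overlaps

Write the event of probability $\alpha$ as $A=\{S\le t\}$, where $S=X_1+\dots+X_m$. Represent $X_i=T(U_i)$, with $T$ the quantile function and the $U_i$ independent and uniform. The function $h(x)=\mathbb P(x+X_2+\dots+X_m\le t)$ is non-increasing, and $C_1=\operatorname{Var}h(X_1)$.

For an interval of length $q$ in $(0,1)$, let a bar denote conditioning on all the $U_i$ lying in that interval. Put
$$\alpha_0=\bar{\mathbb P}(A),\qquad h_0(x)=\bar{\mathbb P}(x+X_2+\dots+X_m\le t).$$
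Both $h_0$ and $h-q^{m-1}h_0$ are non-increasing, so their covariance is non-negative. It follows that
$$C_1\ge q\,\overline{\operatorname{Var}}\,h(X_1)\ge q^{2m}\,\overline{\operatorname{Var}}\,h_0(X_1). \tag{12}$$

**The first bound.** Take the interval $(p,1-p)$ with $p=\alpha/(4m)$. Then $q^m\ge1-\alpha/2\ge3/4$ and $\alpha/2\le\alpha_0\le2/3$. Put
$$x_0=T(p),\qquad x_1=T(1-p),\qquad\sigma^2=\overline{\operatorname{Var}}\,S,\qquad K^2=16/\alpha.$$
Here $\sigma>0$, because $0<\alpha_0<1$.

Suppose first that $x_1-x_0\le K\sigma$. The fourth central moment of $S$ under $\bar{\mathbb P}$ is at most $(3+K^2)\sigma^4$. Hölder's inequality then gives $\bar{\mathbb E}|S-\bar{\mathbb E}S|\ge\sigma/\sqrt{3+K^2}$. Since $A$ is a lower tail event,
$$\big|\overline{\operatorname{Cov}}(\mathbb 1_A,S)\big|\ge\tfrac12\min(\alpha_0,1-\alpha_0)\,\bar{\mathbb E}|S-\bar{\mathbb E}S|\ge\frac{\alpha\sigma}{4\sqrt{3+K^2}}.$$
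The left side is at most $\sigma\big(m\overline{\operatorname{Var}}\,h_0(X_1)\big)^{1/2}$. As $3+K^2\le17.5/\alpha$, inequality (12) gives
$$mC_1\ge\frac9{16}\cdot\frac{\alpha^3}{280}\ge\frac{\alpha^3}{500}.$$

Suppose instead that $x_1-x_0>K\sigma$. Chebyshev's inequality for $X_2+\dots+X_m$ shows that either $h_0(x_0)\ge1-\alpha/4$ or $h_0(x_1)\le\alpha/4$. Also $h_0(x_0)\ge\alpha_0\ge h_0(x_1)$. In either case $h_0(x_0)-h_0(x_1)\ge\alpha/4$, and so $h(x_0)-h(x_1)\ge3\alpha/16$. The two tails of $U_1$ each have probability $p$, so
$$mC_1\ge\frac{mp}{2}\Big(\frac{3\alpha}{16}\Big)^2\ge\frac{\alpha^3}{500}.$$

**The second bound.** We use the following theorem of Feige (2006). If $Y_1,\dots,Y_r$ are independent and non-negative, each with mean at most one, then $\mathbb P(\sum_iY_i<r+1)\ge1/13$.

The bound is negative for $\ln2\le L\le16$. We may therefore assume that $L>16$ and that $w=mC_1/\alpha^2\le L$. Put $\lambda=L^{-3}$, take the interval $(\lambda/m,1)$, and let $x_0=T(\lambda/m)$. Call an index *low* if $U_i\le\lambda/m$.

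By the Cauchy–Schwarz inequality, the expected number $\eta$ of low indices given $A$ satisfies
$$\eta\le\lambda+\sqrt{\lambda w}\le L^{-3}+L^{-1}.$$
Thus $q^m\alpha_0\ge(1-\eta)\alpha$. By (12),
$$w_0:=\frac{m\,\overline{\operatorname{Var}}\,h_0(X_1)}{\alpha_0^2}\le\frac{w}{(1-\eta)^2}. \tag{13}$$

Let $\nu$ be the law of $X_1$ under $\bar{\mathbb P}(\cdot\mid A)$. It is supported on $[x_0,t-(m-1)x_0]$, and its mean $\bar x$ is at most $t/m$. Its density with respect to the law of $X_1$ under $\bar{\mathbb P}$ is $h_0/\alpha_0$, which has second moment $1+w_0/m$.

Consider the event
$$A'=\{x_0+X_2+\dots+X_m\le t\}.$$
Feige's theorem, applied to the $m-1$ variables $(X_i-x_0)/(\bar x-x_0)$, gives $\nu^{\otimes(m-1)}(A')\ge1/13$. If $\bar x=x_0$, this probability is one. Changing measure by the Cauchy–Schwarz inequality, we obtain
$$\bar{\mathbb P}(A')\ge\frac{(1+w_0/m)^{-(m-1)}}{169}\ge\frac{e^{-w_0}}{169}.$$

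The event $A$ occurs whenever exactly one index is low and the other $m-1$ variables sum to at most $t-x_0$. Hence
$$\alpha\ge\lambda q^{m-1}\,\bar{\mathbb P}(A')\ge\frac{\lambda(1-\lambda)e^{-w_0}}{169},$$
and so $w_0\ge L-3\ln L-5.14$. Finally, (13) and $2\eta L\le2.01$ give $w\ge L-3\ln L-8$. $\square$

## References

Ahlswede, R. and Katona, G.O.H. (1978) Graphs with maximal number of adjacent pairs of edges. *Acta Math. Acad. Sci. Hungar.* 32: 97-120.

Boylan, J.E. and Babai, M.Z. (2016) On the performance of overlapping and non-overlapping demand aggregation approaches. *Int. J. Prod. Econ.* 181: 136-144.

Boylan, J.E. and Babai, M.Z. (2022) Estimating the cumulative distribution function of lead-time demand using bootstrapping with and without replacement. *Int. J. Prod. Econ.* 252: 108586.

Das, S., Gan, W. and Sudakov, B. (2016) The minimum number of disjoint pairs in set systems and related problems. *Combinatorica* 36: 623-660.

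Feige, U. (2006) On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.* 35(4): 964-984.

Filmus, Y. (2016) Friedgut–Kalai–Naor theorem for slices of the Boolean cube. *Chicago J. Theor. Comput. Sci.* 2016: Article 14.

Fricker, R.D. and Goodhart, C.A. (2000) Applying a bootstrap approach for setting reorder points in military supply systems. *Nav. Res. Log.* 47(6): 459-478.

Friedgut, E., Kalai, G. and Naor, A. (2002) Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.* 29(3): 427-437.

Halmos, P.R. (1946) The theory of unbiased estimation. *Ann. Math. Stat.* 17(1): 34-43.

Han, T.S. (1978) Nonnegative entropy measures of multivariate symmetric correlations. *Inform. Control* 36(2): 133-156.

Harper, L.H. (1991) On a problem of Kleitman and West. *Discrete Math.* 93: 169-182.

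Hoeffding, W. (1948) A class of statistics with asymptotically normal distribution. *Ann. Math. Stat.* 19(3): 293-325.

Keller, N. and Klein, O. (2019) Biased halfspaces, noise sensitivity, and local Chernoff inequalities. *Discrete Anal.* 2019: Paper 13.

Lebedev, N. (2026) Maximizing the sum of squared degrees in every fixed rank. arXiv:2612.24469.

Li, Z. and Prokhorov, A. (2024) Improved semi-parametric bounds for tail probability and expected loss: Theory and applications. arXiv:2404.02400.

Willemain, T.R., Smart, C.N. and Schwarz, H.F. (2004) A new approach to forecasting intermittent demand for service parts inventories. *Int. J. Forecasting* 20(3): 375-387.

Zeng, J. (2026) Uniform asymptotics for the Kleitman-West problem. arXiv:2611.05162.
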